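\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[subsection]
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}

\title{Statistical inference for linear combinations of many sparse precision matrices at the optimal sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inference for a linear combination $\sum_k a_k\Omega^k_{ij}$ of precision matrix entries from $K$ populations whose graphs lie in a common graph with $p$ vertices and maximum degree $d$. The debiased group graphical lasso handles this problem for fixed $K$ under two irrepresentability conditions. We construct a polynomial-time estimator that has the same limiting law, needs neither condition, and allows $K$ to far exceed the sample size $n$ per population. For Gaussian data and arbitrary $K$, it is asymptotically normal when $n\gg d^2(\log p+(\log p)^2/K_a)$, where $K_a=\|a\|_2^2/\|a\|_\infty^2$. For $2\le d\le p^{1/2-\epsilon}$ we show that this condition is necessary, and we determine the minimax rate for every $a$. For sign weights and $K\gg\log p$, this lowers the best earlier requirement from $n\gg d^2K$ to $n\gg d^2\log p$. The upper bounds also cover unequal sample sizes, approximate sparsity and, under a condition on $\log K$, sub-Gaussian data.
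\end{abstract}

\section{Introduction}
In a Gaussian graphical model, a vector $x\sim N(0,\Sigma)$ in $\mathbb{R}^p$ is described through its precision matrix $\Omega=\Sigma^{-1}$, whose non-zero off-diagonal entries are the edges of the conditional independence graph. When $p$ is large, $\Omega$ is usually estimated by the graphical lasso. Its supremum norm error was bounded by \citet{RWRY} under an irrepresentability condition. \citet{JG} obtained confidence intervals from the debiased matrix $2\hat\Omega-\hat\Omega\hat\Sigma\hat\Omega$. \citet{RSZZ} used regressions instead, and showed that $d\log p=o(\sqrt n)$ is the right condition for efficient inference on one entry of one matrix of degree $d$.

Data often come from $K$ populations that have a common graph but different edge strengths. Joint estimators for this situation include that of \citet{Guo} and the fused and group graphical lasso of \citet{DWW}. More recently, \citet{BPBD2} analyzed a multiplicative estimator under irrepresentability. The gain from a common support in regression is studied by \citet{LPGT} and, in a normal means model, by \citet{KLW}.

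Comparing or pooling the populations calls for inference on the entries of
\begin{equation}\label{target}
Y=\sum_{k=1}^K a_k\Omega^k
\end{equation}
for given weights $a\neq0$. \citet{BPBD} prove that the debiased group graphical lasso gives an asymptotically normal estimate of $Y_{ij}$ (their Theorem 3.2 and Lemma 3.3). They assume a fixed $K$, comparable sample sizes, identical edge sets, irrepresentability and between-group irrepresentability. Without the last three assumptions they need $(p+s)\sqrt d=o(\sqrt n/\log p)$, where $s$ is the number of edges.

The strongest result we know for growing $K$ is due to \citet{RKFL}. For Gaussian data and sign weights, their linear functional-based test of $\Omega^1_{ij}=\dots=\Omega^K_{ij}=0$ is valid when $n\gg d^2(K+\log p)^2/K$ (their Proposition 2). They also give a necessity result. Their requirement is indeed the right one for $K=O(\log p)$, but it deteriorates for larger $K$ and excludes $K\ge n$. The reason is that a bias of order $d/n$ in each population does not average out.

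In this work we find the requirement for all $K$ and all $a$. With $n_k$ observations from population $k$, put
\begin{equation}\label{tau}
b_k=\frac{a_k}{n_k},\qquad \nu^2=\sum_{k=1}^K\frac{a_k^2}{n_k},\qquad \tau=\|b\|_2\sqrt{\log p}+\|b\|_\infty\log p .
\end{equation}
The error of our estimator is a sum of independent centered terms of total size $\nu$, plus a remainder of order $d\tau$. In the Gaussian model with $2\le d\le p^{1/2-\epsilon}$ and $\min_kn_k\ge Cd\log p$, the minimax rate is $\nu+d\tau$, and uniform asymptotic normality is possible if and only if $d\tau=o(\nu)$. For $n_k=n$ this condition is
\begin{equation}\label{threshold}
n\gg d^2\Big(\log p+\frac{(\log p)^2}{K_a}\Big),\qquad K_a=\frac{\|a\|_2^2}{\|a\|_\infty^2}\in[1,K].
\end{equation}
Thus the sample size needed per population never exceeds, in order, the one needed for a single population.

The estimator is not the group graphical lasso, whose debiased version can fail for $K\gg n$ (Remark \ref{rem:fail}). We debias to order about $\log K$, and we select neighbourhoods with the debiased quantities themselves. Both ingredients have precedents. Taylor expansions with independent subsamples are used by \citet{KL}, and are closely related to higher-order influence functions \citep{LMNR}. Forward-backward selection is analyzed by \citet{Zhang} and, for graphical models, by \citet{JJR}. The main new step is Lemma \ref{lem:dev}. It controls the total gain over all relevant additions, and the total loss over all relevant deletions, at the scale $d\tau$. The term $d\|b\|_1$, which first-order debiasing produces, does not appear.

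Subsection \ref{sec:setup} gives the assumptions and the estimator. Section \ref{sec:conv} proves the expansion, and Section \ref{sec:inf} derives tests from it. Section \ref{sec:gauss} removes all conditions on $K$ for Gaussian data. Section \ref{sec:low} contains the lower bounds.

\subsection{Notations}
We write $\|v\|_r$ for the $\ell_r$-norm of a vector and $e_1,\dots,e_p$ for the standard basis. For a matrix, $\|E\|$, $\|E\|_F$ and $\|E\|_\infty$ are the spectral, Frobenius and entrywise supremum norms. For a subspace $V$ with orthogonal projection $P_V$, let $\|E\|_V=\|P_VEP_V\|$. For an index set $J$, $P_J$ is the coordinate projection. The norm of a linear form on symmetric matrices is taken with respect to $\|\cdot\|$.

For a symmetric $G$ and $A\subset\{1,\dots,p\}$, let $H_A(G)$ be the $p\times p$ matrix that equals $(G_{AA})^{-1}$ on $A\times A$ and vanishes elsewhere. We set $H_A(G)=0$ if $G_{AA}$ is singular. Throughout, $p\ge3$ and $n=\min_kn_k$. Unless stated otherwise, $c,C,C_0,C_1$ are positive constants that depend only on $K_1$ and $M$ below, and $c,C$ may change from line to line.

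\subsection{Model setup}\label{sec:setup}
The observations $x^k_s\in\mathbb{R}^p$, $s\le n_k$, $k\le K$, are independent. Within population $k$ they are identically distributed, with mean zero and covariance $\Sigma^k=(\Omega^k)^{-1}$. Write
\[
\omega^k_i=\Omega^ke_i,\qquad \hat\Sigma^k=\frac1{n_k}\sum_sx^k_s(x^k_s)^T,\qquad \zeta^k=-\Omega^k(\hat\Sigma^k-\Sigma^k)\Omega^k .
\]

\begin{assumption}\label{A1}
(Sub-Gaussian vectors) $\E\exp\{(v^Tx_1^k)^2/K_1^2\}\le2$ for all $k$ and all unit vectors $v$.
\end{assumption}
\begin{assumption}\label{A2}
(Bounded eigenvalues) The eigenvalues of every $\Omega^k$ lie in $[1/M,M]$, where $M>1$.
\end{assumption}
\begin{assumption}\label{A3}
(Approximate joint sparsity) For an integer $d\ge1$ and every $i$,
\[
\sum_{l\ne i}\min\Big\{1,\ \frac1\tau\sum_{k=1}^K|a_k|(\Omega^k_{il})^2\Big\}\le d .
\]
\end{assumption}
This holds for every $a$ if the union of the $K$ graphs has maximum degree at most $d$. Like the capped sparsity of \citet{RSZZ}, it also allows many small entries. Let $T_i$ consist of $i$ and those $l$ for which the minimum equals one. Then
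\begin{equation}\label{T}
|T_i|\le d+1,\qquad \sum_{l\notin T_i}\sum_k|a_k|(\Omega^k_{il})^2\le d\tau .
\end{equation}
\begin{assumption}\label{A4}
(Sample size) $n\ge C_0\log(2K)\,(d\log p+\log K)$.
\end{assumption}

We shall use the following standard tail bounds.
\begin{lemma}\label{lem:tail}
Under Assumption \ref{A1}, let $G$ be the sample second moment matrix of $N$ observations from one population, and let $W=G-\E G$.
\begin{enumerate}
\item If a linear form $\phi$ has norm at most $\beta\le cN$, then $\E e^{\phi(W)}\le e^{C\beta^2/N}$.
\item If $\dim V\le u$ and $y>0$, then $\|W\|_V\le C\{\sqrt{(u+y)/N}+(u+y)/N\}$ with probability at least $1-2e^{-y}$.
\end{enumerate}
\end{lemma}
For the first part, write $\phi(E)=\sum_rc_rv_r^TEv_r$ with unit vectors $v_r$ and $\sum_r|c_r|\le\beta$. Then $\phi(xx^T)$ has sub-exponential norm at most $K_1^2\beta$. The second part is Bernstein's inequality on a $1/4$-net of the unit sphere of $V$. See \citet[Sections 2.7, 2.8 and 4.4]{Ver}.

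We now define the estimator. Its first ingredient is a nearly unbiased estimate of $\Theta^k(A)=H_A(\Sigma^k)$, the precision matrix of the coordinates in $A$.

\begin{definition}\label{def:deb}
(Higher-order debiasing) Let $R=1+\lceil\log_2K\rceil$. Divide sample $k$ into two halves whose sizes differ by at most one. Call one half block $1$, and divide the other into blocks $0,2,3,\dots,R$, so that block $m$ has size
\[
n_{km}\ge n_k(2^{-m}+1/R)/16 .
\]
This is possible when $n_k\ge6R$. Let $G_m$ be the sample second moment matrix of block $m$. With $H=H_A(G_0)$, form
\begin{equation}\label{neumann}
H+\sum_{m=1}^RH(I-G_1H)(I-G_2H)\cdots(I-G_mH).
\end{equation}
Repeat this with the halves exchanged. The estimate $\hat\Theta^k(A)$ is the average of the two results, with weights proportional to the sizes of their blocks $1$.
\end{definition}
For $R=1$, (\ref{neumann}) is the usual correction $2H-HG_1H$. The second ingredient is a choice of $A$ that is common to all populations.

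\begin{definition}\label{def:sel}
(Joint selection) Fix $\lambda>0$, and let $\hat F_i(A)=\sum_k|a_k|\hat\Theta^k_{ii}(A)$ for $A\ni i$. Let $h_0$ be the least non-negative integer with $2^{h_0}\lambda\ge\|a\|_1$. Start from $A=\{i\}$ and run through the stages $t=2^{h_0}\lambda,\dots,2\lambda,\lambda$. In stage $t$, as long as some $A'\ni i$ with $|A'\triangle A|=1$ satisfies
\[
\hat F_i(A')-2t|A'|\ \ge\ \hat F_i(A)-2t|A|+t,
\]
replace $A$ by the first such $A'$ in a fixed ordering. Call the final set $\hat A_i$, and define
\begin{equation}\label{est}
\hat Y_{ij}=\sum_{k=1}^Ka_k\,\hat\Theta^k_{ij}(\hat A_i\cup\hat A_j).
\end{equation}
\end{definition}

\section{Convergence of the debiased estimates}\label{sec:conv}
We measure what a set $A\ni i$ misses by
\[
\varepsilon_i^k(A)=\Omega^k_{ii}-\Theta^k_{ii}(A),\qquad \cE_i(A)=\sum_k|a_k|\varepsilon^k_i(A).
\]
The following theorem is the basis of all our upper bounds. Its tuning parameter does not depend on $d$.

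\begin{theorem}\label{thm:main}
There are constants $C_0,C_1\ge1$ such that, under Assumptions \ref{A1}--\ref{A4} and for $\lambda\ge C_1\tau$, the following hold with probability at least $1-1/p$.
\begin{enumerate}
\item For every $i$, the search visits only sets of size at most $35M^4d$ and makes at most $69M^4d$ moves per stage. Its output satisfies $|\hat A_i|\le23M^4d$ and $\cE_i(\hat A_i)\le7M^2d\lambda$.
\item The estimator (\ref{est}) satisfies
\begin{equation}\label{expansion}
\hat Y-Y=\sum_{k=1}^Ka_k\zeta^k+\mathrm{rem},\qquad \|\mathrm{rem}\|_\infty\le12M^2d\lambda .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We first describe how $H_A$ changes with $A$. We then bound the noise in three kinds of statistics, uniformly over small sets. The search is analyzed last.

\begin{lemma}\label{lem:alg}
Let the eigenvalues of $G_{UU}$ lie in $[1/\kappa,\kappa]$. For subsets of $U$ write $H_A=H_A(G)$.
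\begin{enumerate}
\item If $A\subset A'$, then $0\preceq H_A\preceq H_{A'}\preceq\kappa I$. The difference $\Delta=H_{A'}-H_A$ has rank $|A'\setminus A|$ and satisfies $\Delta G\Delta=\Delta$.
\item If $J\cap A=\emptyset$, then $\kappa^{-2}(H_{A\cup J}-H_A)\preceq\sum_{l\in J}(H_{A\cup\{l\}}-H_A)\preceq\kappa^3I$.
\item If $J\subset A$, then $\sum_{l\in J}(H_A-H_{A\setminus\{l\}})\preceq\kappa H_AP_JH_A\preceq\kappa^3I$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may work in $\mathbb{R}^U$. The matrix $G^{1/2}H_AG^{1/2}$ is the orthogonal projection onto $G^{1/2}\mathbb{R}^A$, which gives part 1.

For part 2, let $Q$ have columns $(I-H_AG)e_l$, $l\in J$, and let $S=G_{JJ}-G_{JA}G_{AA}^{-1}G_{AJ}$. Block inversion gives
\[
H_{A\cup J}-H_A=QS^{-1}Q^T,\qquad \sum_{l\in J}(H_{A\cup\{l\}}-H_A)=Q\,\mathrm{diag}(S)^{-1}Q^T .
\]
The eigenvalues of $S$ lie in $[1/\kappa,\kappa]$, so $\kappa^{-2}S^{-1}\preceq\mathrm{diag}(S)^{-1}\preceq\kappa^2S^{-1}$.

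Part 3 follows from $H_A-H_{A\setminus\{l\}}=H_Ae_le_l^TH_A/(H_A)_{ll}$ and $(H_A)_{ll}\ge1/\kappa$.
\end{proof}

By part 1 with $G=\Sigma^k$, the function $\varepsilon_i^k$ is non-negative and non-increasing, and
\begin{equation}\label{pop1}
\|\Theta^k(A)e_i-\omega_i^k\|_2^2\le M\varepsilon^k_i(A),\qquad |\Omega^k_{ij}-\Theta^k_{ij}(A)|\le\tfrac12\{\varepsilon^k_i(A)+\varepsilon^k_j(A)\}.
\end{equation}
The projection formula also shows that $\varepsilon^k_i(A)$ is the minimum of $(v-\omega^k_i)^T\Sigma^k(v-\omega^k_i)$ over $v$ supported on $A$. Taking $v=P_{T_i}\omega^k_i$ and using (\ref{T}), we get $\cE_i(T_i)\le Md\tau$.

Call $A$ \emph{small} if $|A|\le46M^4d$. A \emph{configuration} consists of a small set $A$, indices $i,j\in A$ and one of three types. It determines a function $f$ and, for each population, a linear form $\ell_k$ and a number $\mu_k$.
\begin{itemize}
\item Type $0$: $f(G)=H_A(G)_{ij}$, $\ell_k(E)=(\omega_i^k)^TE\omega_j^k$ and $\mu_k=\varepsilon^k_i(A)+\varepsilon^k_j(A)$.
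\item Types $+$ and $-$: here $j=i$. Put $J=T_i\setminus A$ for type $+$ and $J=A\setminus T_i$ for type $-$. Then
\[
f(G)=\pm\sum_{l\in J}\{H_{A\triangle\{l\}}(G)-H_A(G)\}_{ii},\qquad \ell_k=0,\qquad \mu_k=f(\Sigma^k).
\]
\end{itemize}
In all cases $0\le\mu_k\le2M^3$. Let $\hat f^k$ be obtained from $f(\Sigma^k)$ by replacing each $\Theta^k(\cdot)$ by $\hat\Theta^k(\cdot)$, and put
\[
D^k=\hat f^k+\ell_k(\hat\Sigma^k-\Sigma^k).
\]
For types $\pm$, write $\Gamma_i^\pm(A)=\sum_k|a_k|f(\Sigma^k)$ and $\hat\Gamma^\pm_i(A)=\sum_k|a_k|\hat f^k$. Part 2 of Lemma \ref{lem:alg} gives $M^2\Gamma_i^+(A)\ge\cE_i(A)-\cE_i(A\cup T_i)$. Part 3 gives $\Gamma_i^-(A)\le M\sum_k|a_k|\,\|P_{A\setminus T_i}\Theta^k(A)e_i\|_2^2$. With (\ref{T}) and (\ref{pop1}), these yield
\begin{equation}\label{pop2}
\cE_i(A)\le M^2\Gamma_i^+(A)+Md\tau,\qquad \Gamma_i^-(A)\le2M^2\cE_i(A)+2Md\tau .
\end{equation}

Set $u=\lceil49M^4d\rceil$ and $q=2\lceil u\log p\rceil$. There are at most $3p^u$ configurations, and $e^{-q}\le p^{-2u}$. For a given configuration and population, let $V$ be the span of $\omega^k_i$, $\omega^k_j$ and $\{e_l:l\in A\cup T_i\}$. Its dimension is at most $u$. We drop the index $k$ when only one population is involved.

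The point of the next lemma is that its bounds do not grow with $|J|$.

\begin{lemma}\label{lem:multi}
Fix a configuration and a population. Let $\kappa\ge M$, and let the compression of a symmetric matrix $G$ to $V$ have eigenvalues in $[1/\kappa,\kappa]$. Define $\Phi_m(E_1,\dots,E_m)$ by replacing each matrix $H=H_{A'}(G)$ in the formula for $f(G)$ by $HE_1HE_2\cdots HE_mH$. Thus $\Phi_0=f(G)$, and $-\Phi_1$ is the derivative of $f$ at $G$. Then
\begin{align}
|\Phi_m(E_1,\dots,E_m)|&\le(2\kappa^3)^{m+1}\prod_{h=1}^m\|E_h\|_V,\label{multi1}\\
|\Phi_1(E)-\ell(E)|&\le5\kappa^5\big(\sqrt\mu+\|G-\Sigma\|_V\big)\|E\|_V .\label{multi2}
\end{align}
\end{lemma}
\begin{proof}
Write $H=H_A(G)$ and $\delta=\|G-\Sigma\|_V$. For type $0$, (\ref{multi1}) is immediate. The identity $H-\Theta(A)=H(\Sigma-G)\Theta(A)$ and (\ref{pop1}) give
\begin{equation}\label{column}
\|He_i-\omega_i\|_2\le\kappa^2\delta+\sqrt{M\varepsilon_i(A)},
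\end{equation}
and the same holds for $j$. Since $\Phi_1(E)=(He_i)^TE(He_j)$, (\ref{multi2}) follows.

For types $\pm$, Lemma \ref{lem:alg} gives $H_{A\triangle\{l\}}(G)=H\pm z_lz_l^T$ with $z_l\in V$ and
\[
\|z_l\|_2^2\le\kappa,\qquad \sum_{l\in J}z_lz_l^T\preceq\kappa^3I,\qquad \sum_{l\in J}(e_i^Tz_l)^2=f(G).
\]
Expand the $m+1$ factors $H\pm z_lz_l^T$ in $\Phi_m$. The term that contains only $H$ cancels, and $2^{m+1}-1$ terms remain. Cut each of them at the first and at the last occurrence of $z_lz_l^T$. It then has the form $\sum_l(v^Tz_l)\,c_l\,(z_l^Tv')$, where $v,v'$ do not depend on $l$ and
\[
\|v\|_2\|v'\|_2\max_l|c_l|\le\kappa^m\prod_h\|E_h\|_V .
\]
Here we have replaced $E_h$ by $P_VE_hP_V$, which leaves $\Phi_m$ unchanged. By the Cauchy--Schwarz inequality, the term is at most $\kappa^{m+3}\prod_h\|E_h\|_V$ in absolute value. This proves (\ref{multi1}).

For $m=1$, each of the three terms has $v=e_i$ or $v'=e_i$. Hence
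\begin{equation}\label{selfbound}
|\Phi_1(E)|\le3\kappa^{5/2}\sqrt{f(G)}\,\|E\|_V .
\end{equation}
This bound on the derivative of $f\ge0$ holds along the whole segment from $\Sigma$ to $G$. Integrating it gives $\sqrt{f(G)}\le\sqrt\mu+\frac32\kappa^{5/2}\delta$. Substituting in (\ref{selfbound}) proves (\ref{multi2}).
\end{proof}

\begin{lemma}\label{lem:dev}
If $C_0$ and $C_1$ are large enough, then with probability at least $1-1/p$, for all configurations and for both $w=(a_k)_k$ and $w=(|a_k|)_k$,
\begin{equation}\label{dev}
\Big|\sum_kw_k\{D^k-f(\Sigma^k)\}\Big|\le\frac14\sum_k|a_k|\mu_k+C_1d\tau .
\end{equation}
\end{lemma}
\begin{proof}
Fix a configuration and one of the two splits. Put $W_m=G_m-\Sigma$, and evaluate the forms $\Phi_m$ at $G_0$. Since $HG_0H=H$, we have $H(I-G_mH)=H(W_0-W_m)H$. Also, $\hat\Sigma^k$ is the weighted average of the two matrices $G_1$. Therefore $D^k$ is the weighted average, over the two splits, of
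\[
\tilde D^k=\sum_{m=0}^R\Phi_m(W_0-W_1,\dots,W_0-W_m)+\ell(W_1).
\]
It suffices to prove (\ref{dev}) for $\tilde D^k$, with $1/8$ in place of $1/4$, for any fixed weights satisfying $|w_k|\le|a_k|$.

\emph{Step 1: sampling errors.} Let $B=2(2M)^3$ and $\eta=1/(4B)$. Each block has at least $n/(16R)$ observations. Moreover, $R\le3\log(2K)$ and $R+1\le2K$. Apply Lemma \ref{lem:tail} with $y=q+\log(4K^2)$. By Assumption \ref{A4}, with probability at least $1-e^{-q}$,
\begin{equation}\label{good}
\|W^k_m\|_V\le\eta\quad\text{for all }k\text{ and }m .
\end{equation}
Whenever $\|W_0\|_V\le\eta$, Lemma \ref{lem:multi} applies to $G_0$ with $\kappa=2M$.

Let $\delta_k=\min\{1,\|W^k_0\|_V+\|W^k_1\|_V\}$. Blocks $0$ and $1$ have at least $n_k/16$ observations, so Lemma \ref{lem:tail} gives $\Prob\{n_k\delta_k^2>C(u+y)\}\le4e^{-y}$ for all $y>0$. Thus $\E\exp(cn_k\delta_k^2)\le e^{Cu}$. By Jensen's inequality, $\E\exp(c\gamma n_k\delta_k^2)\le e^{C\gamma u}$ for $\gamma\in[0,1]$. Take $\gamma=(|b_k|/\|b\|_\infty)^r$ and use independence over $k$. For each of $r=1,2$, Markov's inequality gives
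\[
\sum_k|b_k|^rn_k\delta_k^2\le C(u\|b\|_r^r+q\|b\|_\infty^r)
\]
with probability at least $1-e^{-q}$. By (\ref{tau}), these two bounds imply
\begin{equation}\label{deltas}
\sum_k|a_k|\delta_k^2\le CKd\tau,\qquad \sum_k\frac{a_k^2}{n_k}\delta_k^2\le\frac{Cd\tau^2}{\log p}.
\end{equation}

\emph{Step 2: bias.} For $0\le h\le R$, let $\tilde D^k_h$ be $\tilde D^k$ with $W_{h+1},\dots,W_R$ set to zero. On (\ref{good}), the Neumann series gives $f(\Sigma)=\sum_{m\ge0}\Phi_m(W_0,\dots,W_0)$, and $\tilde D_0^k$ is its partial sum up to $m=R$. By (\ref{multi1}),
\[
|\tilde D^k_0-f(\Sigma^k)|\le\sum_{m>R}B^{m+1}\eta^{m-2}\delta_k^2\le C4^{-R}\delta_k^2\le C\delta_k^2/K .
\]
By (\ref{deltas}), the weighted sum of these errors is at most $Cd\tau$.

\emph{Step 3: fluctuation.} For $1\le h\le R$ we have $\tilde D^k_h-\tilde D^k_{h-1}=\phi_{kh}(W_h)$, where
\[
\phi_{kh}(E)=1\{h=1\}\,\ell(E)-\sum_{m=h}^R\Phi_m(W_0-W_1,\dots,W_0-W_{h-1},E,W_0,\dots,W_0).
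\]
Redefine $\phi_{kh}$ as zero if $\|W^k_m\|_V>\eta$ for some $m<h$. This changes nothing on (\ref{good}). The form $\phi_{kh}$ and its norm $\beta_{kh}$ depend only on blocks $0,\dots,h-1$.

When $\phi_{kh}\ne0$, each term with $m\ge2$ has one argument bounded by $\delta_k$ and $m-2$ further arguments bounded by $2\eta$. Its norm is therefore at most $B^32^{2-m}\delta_k$. For $h=1$, the remaining part $\ell-\Phi_1$ is covered by (\ref{multi2}). Hence
\[
\beta_{kh}\le C2^{-h}(\sqrt{\mu_k}+\delta_k).
\]
Since $n_{kh}\ge2^{-h}n_k/16$, it follows that
\[
|w_k|\beta_{kh}\le C\|b\|_\infty n_{kh},\qquad \sum_h\frac{\beta_{kh}^2}{n_{kh}}\le\frac{C(\mu_k+\delta_k^2)}{n_k}.
\]
Let $0<\theta\le c/\|b\|_\infty$. Applying part 1 of Lemma \ref{lem:tail} conditionally, one block at a time, we obtain
\[
\E\exp\Big\{\pm\theta\sum_{k,h}w_k\phi_{kh}(W^k_h)-C\theta^2\sum_{k,h}\frac{w_k^2\beta_{kh}^2}{n_{kh}}\Big\}\le1 .
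\]
Thus, on (\ref{good}) and (\ref{deltas}) and outside an event of probability $2e^{-q}$,
\[
\Big|\sum_kw_k(\tilde D^k-\tilde D^k_0)\Big|\le\frac q\theta+C\theta\|b\|_\infty\sum_k|a_k|\mu_k+\frac{C\theta d\tau^2}{\log p}.
\]
Choose $\theta=c'\log p/\tau$, so that $\theta\|b\|_\infty\le c'$. For a small constant $c'$, the right side is at most $\frac18\sum_k|a_k|\mu_k+Cd\tau$.

Over both splits, both choices of $w$ and all configurations, the excluded events have total probability at most $42p^ue^{-q}\le1/p$.
\end{proof}

\begin{lemma}\label{lem:search}
If (\ref{dev}) holds for all configurations and both choices of $w$, and if $\lambda\ge C_1\tau\ge\tau$, then both conclusions of Theorem \ref{thm:main} hold.
\end{lemma}
\begin{proof}
Suppose first that stage $t$ ends at a small set $A$. No addition raises $\hat F_i$ by $3t$ or more, and every deletion lowers it by more than $t$. Therefore
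\[
\hat\Gamma_i^+(A)\le3dt,\qquad \hat\Gamma_i^-(A)\ge t|A\setminus T_i| .
\]
By (\ref{dev}), $|\hat\Gamma_i^\pm-\Gamma_i^\pm|\le\frac14\Gamma_i^\pm+dt$. Hence $\Gamma_i^+(A)\le6dt$. Now (\ref{pop2}) gives $\cE_i(A)\le7M^2dt$, and then $\Gamma_i^-(A)\le16M^4dt$. It follows that $|A\setminus T_i|\le21M^4d$. In summary,
\begin{equation}\label{terminal}
\cE_i(A)\le7M^2dt,\qquad |A|\le23M^4d .
\end{equation}

Next we show, by induction over the stages, that the search never leaves the small sets. Define
\[
\Psi_t(A)=\sum_k|a_k|(\Omega^k_{ii}+\zeta^k_{ii})-\hat F_i(A)+2t|A| .
\]
Every move in stage $t$ lowers $\Psi_t$ by at least $t$. For small $A$, (\ref{dev}) for type $0$ with $j=i$ gives
\begin{equation}\label{potential}
2t|A|-dt\le\Psi_t(A)\le\tfrac32\cE_i(A)+2t|A|+dt .
\end{equation}
Stage $t$ starts at a set with $\cE_i(A)\le14M^2dt$ and $|A|\le23M^4d$. For the first stage this follows from $\cE_i(\{i\})\le M\|a\|_1\le Mt$. For later stages it is (\ref{terminal}) with $2t$ in place of $t$. Thus $\Psi_t\le68M^4dt$ throughout the stage.

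By (\ref{potential}), a small set with $\Psi_t\le68M^4dt$ has at most $35M^4d$ elements. The next set has at most one more element, so it is small again. The stage therefore stays among the small sets, and it ends after at most $69M^4d$ moves because $\Psi_t\ge-dt$. This completes the induction. Part 1 follows from (\ref{terminal}) with $t=\lambda$.

Finally, $A=\hat A_i\cup\hat A_j$ is small, and $\cE_i(A)+\cE_j(A)\le14M^2d\lambda$ by monotonicity. For the corresponding configuration of type $0$,
\[
\mathrm{rem}_{ij}=\sum_ka_k\{D^k-f(\Sigma^k)\}+\sum_ka_k\{\Theta^k_{ij}(A)-\Omega^k_{ij}\}.
\]
By (\ref{dev}) and (\ref{pop1}), $|\mathrm{rem}_{ij}|\le\frac34\cdot14M^2d\lambda+d\lambda\le12M^2d\lambda$.
\end{proof}

Lemmas \ref{lem:dev} and \ref{lem:search} together prove the theorem.
\end{proof}

\begin{Remark}
Since $\lambda\ge\|b\|_2$, there are at most $2+\log_2(\sqrt K\max_kn_k)$ stages. A move examines at most $p-1$ sets. Once the matrices $G_m$ are stored, each set costs $O(KRd^3)$ operations. On the event of the theorem, the running time is therefore polynomial.
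\end{Remark}

The expansion also gives a supremum norm bound and sign recovery for $Y$.

\begin{corollary}\label{cor:sup}
Under the conditions of Theorem \ref{thm:main}, with probability at least $1-2/p$,
\[
\|\hat Y-Y\|_\infty\le r_*:=C(\nu\sqrt{\log p}+d\lambda).
\]
On this event, $\hat Y_{ij}1\{|\hat Y_{ij}|>r_*\}$ vanishes whenever $Y_{ij}=0$, and has the sign of $Y_{ij}$ whenever $|Y_{ij}|>2r_*$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:tail} gives $\E\exp(\theta\sum_ka_k\zeta^k_{ij})\le\exp(C\theta^2\nu^2)$ for $|\theta|\le c/\|b\|_\infty$. A union bound then gives $\|\sum_ka_k\zeta^k\|_\infty\le C(\nu\sqrt{\log p}+\|b\|_\infty\log p)$ with probability at least $1-1/p$. Combine this with (\ref{expansion}).
\end{proof}

\begin{Remark}
Let $\lambda\asymp\tau$. For one population and $n\gtrsim d^2\log p$, we get $r_*\asymp\sqrt{\log p/n}$. This is the rate in Theorem 2.1 of \citet{BPBD}; for Gaussian data, \citet{RSZZ} already attain it without irrepresentability. For $a_k=\pm1/K$, $K\ge\log p$ and $n_k=n\gtrsim d^2$, we get $r_*\asymp\sqrt{\log p/(nK)}$. This is the rate of a pooled sample of size $nK$, although the matrices $\Omega^k$ need not be close to one another.
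\end{Remark}

\section{Results related to inference for linear combinations}\label{sec:inf}
Fix $(i,j)$, which need not be an edge. Define
\[
\xi^k_s=\{(\omega_i^k)^Tx_s^k\}\{(\omega_j^k)^Tx_s^k\}-\Omega^k_{ij},\qquad(\sigma^k_{ij})^2=\mathrm{var}(\xi_1^k),\qquad\sigma_{ij}^2=\sum_k\frac{a_k^2}{n_k}(\sigma^k_{ij})^2 .
\]
For Gaussian data, $(\sigma^k_{ij})^2=\Omega^k_{ii}\Omega^k_{jj}+(\Omega^k_{ij})^2$, as in \citet{BPBD}. We do not assume this identity here. Let $H^k=H_{\hat A_i\cup\hat A_j}(G_0^k)$ come from the first split, and let $\hat\xi^k_s$ be $\xi^k_s$ with $H^k$ in place of $\Omega^k$. We estimate the variance by
\begin{equation}\label{varhat}
\hat\sigma_{ij}^2=\sum_kb_k^2\sum_{s=1}^{n_k}\min\{(\hat\xi^k_s)^2,\log p\}.
\end{equation}

\begin{theorem}\label{thm:clt}
Suppose that the conditions of Theorem \ref{thm:main} hold and that $\min_k\sigma^k_{ij}\ge c_0>0$. Then, for $Z\sim N(0,1)$ and a constant $C'$ depending only on $K_1,M,c_0$,
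\begin{equation}\label{be}
\sup_y\Big|\Prob\Big(\frac{\hat Y_{ij}-Y_{ij}}{\sigma_{ij}}\le y\Big)-\Prob(Z\le y)\Big|\le C'\frac{d\lambda}{\nu}+\frac1p .
\end{equation}
If moreover $p\to\infty$, $\lambda=O(\tau)$ and $d\tau=o(\nu)$, then
\[
\frac{\hat Y_{ij}-Y_{ij}}{\hat\sigma_{ij}}\stackrel{D}{\longrightarrow}N(0,1),
\]
uniformly over the distributions that satisfy these conditions.
\end{theorem}
\begin{proof}
The leading term in (\ref{expansion}) is $-\sum_{k,s}b_k\xi^k_s$, and its variance is $\sigma_{ij}^2\ge c_0^2\nu^2$. The third absolute moments of its summands add up to at most $C\|b\|_\infty\nu^2\le C\lambda\nu^2$. The Berry--Esseen theorem and (\ref{expansion}) give (\ref{be}).

It remains to show that $\hat\sigma_{ij}^2-\sigma_{ij}^2=o_p(\nu^2)$. We work on the event constructed in Lemma \ref{lem:dev}, on which (\ref{good}) and (\ref{deltas}) hold for every configuration. Put
\[
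\rho_k=\|H^ke_i-\omega^k_i\|_2+\|H^ke_j-\omega^k_j\|_2 .
\]
By (\ref{column}), (\ref{deltas}) and part 1 of Theorem \ref{thm:main},
\[
\sum_k\frac{a_k^2}{n_k}\rho_k^2\le C\|b\|_\infty d\lambda+\frac{Cd\tau^2}{\log p}\le\frac{Cd\lambda^2}{\log p}.
\]
By (\ref{good}), $\|H^k\|\le2M$ and $\|\hat\Sigma^k\|_V\le2M$. The Cauchy--Schwarz inequality then gives $n_k^{-1}\sum_s|\hat\xi^k_s-\xi^k_s|\le C\rho_k$.

Let $\tilde\sigma^2$ be (\ref{varhat}) with $\xi^k_s$ in place of $\hat\xi^k_s$. The map $y\mapsto\min\{y^2,\log p\}$ has Lipschitz constant $2\sqrt{\log p}$, so
\[
|\hat\sigma_{ij}^2-\tilde\sigma^2|\le C\sqrt{\log p}\sum_k\frac{a_k^2}{n_k}\rho_k\le C\nu\sqrt d\,\lambda=o(\nu^2).
\]
Finally, $\E(\xi^k_s)^4\le C$. Hence $|\E\tilde\sigma^2-\sigma_{ij}^2|\le C\nu^2/\log p$ and $\mathrm{var}(\tilde\sigma^2)\le C\|b\|_\infty^2\nu^2=o(\nu^4)$.
\end{proof}

Let $z_{\alpha/2}$ be the upper $\alpha/2$ point of $N(0,1)$. The test that rejects $Y_{ij}=0$ when $|\hat Y_{ij}|>z_{\alpha/2}\hat\sigma_{ij}$ has asymptotic level $\alpha$. The interval $\hat Y_{ij}\pm z_{\alpha/2}\hat\sigma_{ij}$ has asymptotic coverage $1-\alpha$.

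\begin{Remark}
We have $\|b\|_\infty\le\|b\|_2\le\nu/\sqrt n$. Thus $d\log p=o(\sqrt n)$ implies $d\tau=o(\nu)$ for all weights and all sample size ratios. For fixed $K$ it also implies Assumption \ref{A4}. So, for sub-Gaussian vectors, Theorem \ref{thm:clt} covers the regimes of both Lemma 3.3 and Theorem 4.4 of \citet{BPBD}.

For a growing number of populations, take sign weights, $n_k=n$, and let $p$ and $K\ge n$ be fixed powers of $n$. Our conditions allow $d=o(\sqrt{n/\log n})$, whereas the condition of \citet{RKFL} fails even for $d=1$.
\end{Remark}

\begin{Remark}\label{rem:fail}
A sharper analysis of the debiased group graphical lasso could not give this theorem. Take Gaussian data with $\Omega^k=I$ and $n_k=n$. Suppose the $\ell_1$-penalty level exceeds every off-diagonal $|\hat\Sigma^k_{ij}|$, as a large multiple of $\sqrt{\log(pK)/n}$ does with high probability. The solution is then diagonal, and its debiased $(i,i)$ entry is $1/\hat\Sigma^k_{ii}$. This variable has mean $n/(n-2)$. The average over $k$ is therefore off by about $2/n$, which dominates its standard error of order $(nK)^{-1/2}$ when $K\gg n$.
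\end{Remark}

\section{Statistical inference without any restriction on the number of populations}\label{sec:gauss}
For Gaussian data, the formula for the mean of an inverse Wishart matrix shows that
\begin{equation}\label{wishart}
\hat\Theta^k(A)=\Big(1-\frac{|A|+1}{n_k}\Big)H_A(\hat\Sigma^k)
\end{equation}
is exactly unbiased for $\Theta^k(A)$ when $n_k>|A|+1$. In this section we use (\ref{wishart}) in Definition \ref{def:sel}, so no sample splitting is needed. With $H^k=H_{\hat A_i\cup\hat A_j}(\hat\Sigma^k)$, we replace (\ref{varhat}) by
\[
\hat\sigma_{ij}^2=\sum_k\frac{a_k^2}{n_k}\{H^k_{ii}H^k_{jj}+(H^k_{ij})^2\}.
\]

\begin{theorem}\label{thm:gauss}
Let the data be Gaussian and let $K\ge1$ be arbitrary. With these choices, Theorem \ref{thm:main}, Corollary \ref{cor:sup} and Theorem \ref{thm:clt} hold with Assumption \ref{A4} replaced by $n\ge C_0d\log p$. All constants depend only on $M$.
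\end{theorem}
\begin{proof}
We may take $K_1^2=3M$ and $c_0=1/M$. Lemma \ref{lem:search} does not use the form of $\hat\Theta^k$. So we need only prove (\ref{dev}) and the consistency of the variance estimate. Fix a configuration.

\emph{Step 1: one population.} We have $\E D^k=f(\Sigma^k)$ and
\[
D^k=\gamma f(\hat\Sigma^k)-\gamma'H_A(\hat\Sigma^k)_{ii}+\ell_k(\hat\Sigma^k-\Sigma^k).
\]
Here $\gamma$ is a constant with $|1-\gamma|\le u/n_k$, while $\gamma'=0$ for type $0$ and $\gamma'=|J|/n_k\le u/n_k$ otherwise. Let $\delta_k=\|\hat\Sigma^k-\Sigma^k\|_V$. Let $\kappa_k\ge M$ be the least number for which Lemma \ref{lem:multi} applies to $\hat\Sigma^k$. By that lemma, the derivative of $D^k$ with respect to $\hat\Sigma^k$ is $E\mapsto\mathrm{trace}(NE)$, where $N$ is symmetric, has range in $V$ and satisfies
\[
\|N\|_F\le C\kappa_k^6(\sqrt{\mu_k}+\delta_k+u/n_k).
\]
Write the $n_k\times p$ data matrix as $X=Z(\Sigma^k)^{1/2}$, where $Z$ has independent standard normal entries. Then $\nabla_ZD^k=2XN(\Sigma^k)^{1/2}/n_k$, so
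\begin{equation}\label{grad}
\|\nabla_ZD^k\|_F\le C\kappa_k^7\,n_k^{-1/2}(\sqrt{\mu_k}+\delta_k+u/n_k).
\end{equation}

The least singular value $s_{\min}$ of an $n_k\times u$ standard Gaussian matrix satisfies
\[
\Prob(1/s_{\min}\ge y)\le\Big\{\frac{e\sqrt{n_k}}{(n_k-u+1)y}\Big\}^{n_k-u+1};
\]
see \citet[Proposition A.3]{HMT}. With $u\le n_k/2$ and Lemma \ref{lem:tail}, this gives $\Prob(\kappa_k>y)\le(C/y)^{n_k/4}$ for $y\ge C$. For large $C_0$ we have $14q\le n/8$. Consequently, using Lemma \ref{lem:tail} once more,
\begin{equation}\label{moments}
\|\kappa_k\|_{L^{14q}}\le C,\qquad\|\delta_k\|_{L^{4r}}\le C\sqrt{(u+r)/n_k}\qquad(2\le r\le q).
\end{equation}

The Maurey--Pisier inequality \citep[Theorem 2.2]{Pis} gives
\[
\|F(Z)-\E F(Z)\|_{L^r}\le C\sqrt r\,\big\|\,\|\nabla F(Z)\|_F\big\|_{L^r}.
\]
Its proof requires an integrable $F$ that is continuously differentiable along almost every path $Z\sin\vartheta+Z'\cos\vartheta$, where $Z'$ is an independent copy of $Z$. This holds for $F=D^k$. Indeed, since $n_k\ge2u$, the columns of $X$ and $X'$ indexed by $A\cup T_i$ are jointly linearly independent almost surely. No singular matrix is therefore met along the path. Gaussian concentration is used in a similar way for functionals of one covariance matrix by \citet{Kol}.

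From (\ref{grad}), (\ref{moments}) and the Cauchy--Schwarz inequality, for $2\le r\le q$,
\begin{equation}\label{onepop}
\|D^k-f(\Sigma^k)\|_{L^r}\le C(\sqrt{rv_k}+r/n_k),\qquad v_k=\mu_k/n_k+u/n_k^2 .
\end{equation}

\emph{Step 2: summing over populations.} Let $g_k$ be standard normal and $L_k$ standard Laplace variables, all independent. By (\ref{onepop}), the even moments of $D^k-f(\Sigma^k)$ up to order $q$ are at most those of $C(\sqrt{v_k}g_k+L_k/n_k)$, for a suitable $C$. Since $q$ is even, the $q$th moment of a sum of independent symmetric variables is a polynomial with non-negative coefficients in their even moments up to order $q$. Symmetrization with random signs therefore gives
\begin{align*}
\Big\|\sum_kw_k\{D^k-f(\Sigma^k)\}\Big\|_{L^q}&\le C\Big\|\sum_kw_k(\sqrt{v_k}g_k+L_k/n_k)\Big\|_{L^q}\\
&\le C\Big\{\Big(q\|b\|_\infty\sum_k|a_k|\mu_k\Big)^{1/2}+\sqrt{qu}\,\|b\|_2+q\|b\|_\infty\Big\}\\
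&\le\frac1{4e}\sum_k|a_k|\mu_k+Cd\tau .
\end{align*}
By Markov's inequality, (\ref{dev}) fails with probability at most $e^{-q}$. No union bound over the populations has been taken.

\emph{Step 3: the variance.} By (\ref{moments}), $\|\kappa_k^4\delta_k^2\|_{L^q}\le Cq/n_k$. The inequalities of Minkowski and Markov show that, with probability at least $1-e^{-q}$,
\[
\sum_k\frac{a_k^2}{n_k}\kappa_k^4\delta_k^2\le Cq\|b\|_2^2\le Cd\tau^2 .
\]
This bound and (\ref{dev}) hold for all configurations and both $w$ with probability at least $1-9p^ue^{-q}\ge1-1/p$. On that event, (\ref{column}) and Lemma \ref{lem:search} give $\sum_k(a_k^2/n_k)\rho_k^2\le Cd\lambda^2$, with $\rho_k$ defined as in Section \ref{sec:inf}. Hence
\[
|\hat\sigma_{ij}^2-\sigma_{ij}^2|\le C\sum_k\frac{a_k^2}{n_k}(\rho_k+\rho_k^2)\le C(\nu\sqrt d\,\lambda+d\lambda^2),
\]
which is $o(\nu^2)$ when $d\lambda=o(\nu)$.
\end{proof}

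\begin{Remark}
Outside the Gaussian model, some bound on $K$ is needed. Take independent coordinates, all standard normal except the first. Let the first be a random sign with probability $\pi_k\in[1/M,1]$ and zero otherwise, so that $\Omega^k_{11}=1/\pi_k$. The likelihood of $n$ observations is a polynomial of degree $n$ in $\pi_k$. Since $1/\pi$ is not a polynomial, there are two priors with the same first $n$ moments and different means of $1/\pi$. Drawing the $\pi_k$ independently from either prior gives the same law for the data. For fixed $n$, the average $K^{-1}\sum_k\Omega^k_{11}$ thus has no uniformly consistent estimate as $K\to\infty$.
\end{Remark}

\section{Optimality of the rate and of the sample size}\label{sec:low}
Let $\mathcal P$ be the class of Gaussian models that satisfy Assumption \ref{A2} and whose $K$ graphs have a union of maximum degree at most $d$.

\begin{theorem}\label{thm:low}
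Fix $M>1$ and $\epsilon\in(0,1/2)$. There are $c,p_0>0$, depending only on $M$ and $\epsilon$, such that the following hold for all $K$, $a$ and $(i,j)$, provided that $p\ge p_0$, $2\le d\le p^{1/2-\epsilon}$ and $n\ge d\log p$.
\begin{enumerate}
\item Every estimator $\tilde Y$ satisfies $\sup_{\mathcal P}\Prob\{|\tilde Y-Y_{ij}|\ge c(\nu+d\tau)\}\ge1/4$.
\item If $p\to\infty$ and $(\tilde Y-Y_{ij})/\sigma_{ij}\stackrel{D}{\to}N(0,1)$ uniformly over $\mathcal P$, then $d\tau=o(\nu)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We compare the law $P_0$, under which every $\Omega^k=I$, with a mixture over hidden neighbourhoods. This approach follows \citet{RSZZ}; see also \citet{RKFL}. Here the signs vary independently across populations, and the signal is allocated according to $b$. Below, $c_1>0$ is a sufficiently small constant depending on $M$ and $\epsilon$.

\emph{Step 1: the alternatives.} Let $b^+$ be the positive part of $b$. Replacing $a$ by $-a$ if necessary, we may assume that $\|b^+\|_2\sqrt{\log p}+\|b^+\|_\infty\log p\ge\tau/2$. Let $k_*$ maximize $b_k^+$, and put
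\[
t_k=c_1\Big(\frac{b_k^+}{\|b^+\|_2}\sqrt{\log p}+1\{k=k_*\}\log p\Big).
\]
Then $t_k\le2c_1\log p$ and $\sum_kb_kt_k\ge c_1\tau/2$. Since $\log\cosh y\le\min\{y,y^2/2\}$ for $y\ge0$,
\[
\Lambda:=\prod_k\cosh(3t_k)\le p^{6c_1+9c_1^2/2}\le p^\epsilon .
\]

Let $j'=j$ if $j\ne i$, and let $j'$ be any other index if $j=i$. Put $g=(e_i+e_{j'})/\sqrt2$. Among the remaining indices, fix $d-1$ disjoint groups of size $N=\lfloor(p-2)/(d-1)\rfloor\ge p/(2d)$. Form $J$ by drawing one index uniformly from each group. With independent random signs $\chi_{kl}$, set
\[
v^k=\sqrt{t_k/n_k}\sum_{l\in J}\chi_{kl}e_l,\qquad\Sigma^k=I+g(v^k)^T+v^kg^T .
\]
The number $r_k^2=\|v^k\|_2^2=(d-1)t_k/n_k$ is at most $2c_1$. The eigenvalues of $\Sigma^k$ are $1$ and $1\pm r_k$. The matrix $\Omega^k-I$ is supported on the $d+1$ indices in $J\cup\{i,j'\}$. Hence every such model belongs to $\mathcal P$.

Inverting $\Sigma^k$ on the span of $g$ and $v^k$ gives $(\Omega^k-I)_{ij}=r_k^2/\{2(1-r_k^2)\}$. Recall that $t_k=0$ when $a_k\le0$. So under every alternative, $Y_{ij}$ exceeds its value $Y^0$ under $P_0$ by the same amount
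\begin{equation}\label{shift}
\Delta\ge\frac{d-1}2\sum_kb_kt_k\ge\frac{c_1d\tau}8 .
\end{equation}

\emph{Step 2: the mixture is close to $P_0$.} Consider two independent draws $(J,v^k)$ and $(\tilde J,\tilde v^k)$, and put $y_k=(v^k)^T\tilde v^k\in[-1/2,1/2]$. A Gaussian integral shows that the product of the two likelihood ratios for sample $k$ has $P_0$-expectation
\[
\det\{I-(\Sigma^k-I)(\tilde\Sigma^k-I)\}^{-n_k/2}=(1-y_k)^{-n_k}.
\]
For $|y|\le1/2$ and $m\ge1$,
\[
\tfrac12\{(1-y)^{-m}+(1+y)^{-m}\}\le e^{my^2}\cosh(my)\le\cosh(2my)\cosh(my)\le\cosh(3my).
\]
The first inequality uses $-\log(1-y)\le y+y^2$. The second uses $\exp(\min\{z^2,z/2\})\le\cosh(2z)$ with $z=m|y|$.

Given $J$ and $\tilde J$, the $y_k$ are independent and symmetric, and $n_ky_k$ is $t_k$ times a sum of $|J\cap\tilde J|$ independent signs. The overlap $|J\cap\tilde J|$ is binomial with parameters $d-1$ and $1/N$. The mixture $\bar P$ of the alternatives therefore satisfies
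\[
1+\chi^2(\bar P,P_0)\le\E\prod_k\cosh(3n_ky_k)=\E\Lambda^{|J\cap\tilde J|}\le e^{d\Lambda/N}\le\exp(2p^{-\epsilon}).
\]
In particular, the total variation distance between $\bar P$ and $P_0$ tends to zero as $p\to\infty$.

\emph{Step 3: the two claims.} For $p\ge p_0$ this distance is at most $1/2$. By Le Cam's argument, every estimator then errs by at least $\Delta/2$, with probability at least $1/4$, at some point of $\mathcal P$.

Next compare $P_0$ with the single model $\Omega^k=I+h_k(e_ie_j^T+e_je_i^T)$, where $h_k=c_1b_k/\nu$. Since $\sum_kn_kh_k^2=c_1^2$, this model belongs to $\mathcal P$, and its Kullback--Leibler divergence from $P_0$ is at most $Cc_1^2$. It changes $Y_{ij}$ by at least $c_1\nu$. Pinsker's inequality and the same argument give the lower bound $c_1\nu/2$. Together with (\ref{shift}), this proves part 1.

For part 2, uniform normality gives $P_0(\tilde Y\le Y^0)\to1/2$. Since $\sigma_{ij}\le\sqrt2M\nu$ on $\mathcal P$, it also gives
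\[
\bar P(\tilde Y\le Y^0)\le\Prob\{Z\le-\Delta/(\sqrt2M\nu)\}+o(1),\qquad Z\sim N(0,1).
\]
By Step 2, the probabilities under $P_0$ and $\bar P$ differ by $o(1)$. Hence $\Delta=o(\nu)$, and (\ref{shift}) completes the proof.
\end{proof}

\begin{Remark}
The leading term in (\ref{expansion}) has standard deviation of order $\nu$. Thus, for $n\ge C_0d\log p$ and $2\le d\le p^{1/2-\epsilon}$, Theorems \ref{thm:gauss} and \ref{thm:low} show that the minimax rate in probability over $\mathcal P$ is $\nu+d\tau$. For the average of the $K$ entries and $n_k=n$, this rate is
\[
\frac1{\sqrt{nK}}+\frac dn\Big(\sqrt{\frac{\log p}K}+\frac{\log p}K\Big).
\]
The same two theorems show that $d\tau=o(\nu)$, which is (\ref{threshold}) for equal sample sizes, is necessary and sufficient for uniform asymptotic normality with variance $\sigma_{ij}^2$.
\end{Remark}

\section{Conclusion}
We have obtained the normal limit of \citet{BPBD} for linear combinations of precision matrix entries without irrepresentability, identical edge sets, comparable sample sizes or a fixed number of populations. In the Gaussian model, both the rate and the sample size requirement are optimal for every choice of weights and every $K$.

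The results have some limits. The estimator depends on the weights, and its tuning constant depends on $K_1$ and $M$. We assume sub-Gaussian vectors, and do not treat the weaker coordinatewise condition that \citet{BPBD} also consider. The lower bound requires $d\le p^{1/2-\epsilon}$, and we do not claim that the dependence on $\log K$ in Assumption \ref{A4} is the best possible. Finite-sample performance has not been studied here.

\end{document}
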